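\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cL{\mathcal L}
\newcommand\cO{\mathcal O}
\newcommand\cR{\mathcal R}
\newcommand\cU{\mathcal U}
\newcommand\one{\mathbf 1}

\title{A short proof of the HJB characterization\\ in a benchmark model of sequential contracting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alonso Alvarez, Bayraktar, Ekren and Huang studied a contracting model with payments on fixed dates, power utility, quadratic effort cost, limited liability and bounded pay sensitivity. They characterized the principal's value as the only viscosity solution of polynomial growth of a recursive HJB system. We give a short proof of their theorem for the same range of parameters. A contract can be split in two at a hitting time, so the value is subadditive in the utility promised to the agent. Continuity then reduces to one estimate at zero, and dynamic programming becomes elementary. Beyond basic stochastic calculus, the only result we quote is the Crandall--Ishii lemma.
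\end{abstract}

\section{Introduction}

An employer (the principal) who cannot observe the effort of an employee (the agent) has to tie pay to output. In continuous time, this question goes back to Holmstr\"om and Milgrom \cite{HM87}. Sannikov \cite{San08} and Cvitani\'c, Possama\"i and Touzi \cite{CPT18} turned it into a control problem whose state is the agent's continuation utility. Under limited liability this state must remain non-negative, see also \cite{PT24}. When wages are paid on fixed dates, it also jumps down at each of them.

Alonso Alvarez, Bayraktar, Ekren and Huang \cite{ABEH24} combined these two features in a benchmark model. Their Theorem 2, which is the subject of this paper, describes the principal's value through one HJB equation per contracting period. Their proof is a backward induction over the periods. It constructs a three-parameter supersolution, verified by a case analysis, and introduces a second value function with a strict constraint. It then takes from Bouchard and Nutz \cite{BN12} a weak dynamic programming principle, a comparison theorem for state constraints, and the equality of the two values. A further limiting argument handles each payment date.

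Among later works, the closest is \cite{AEH25}, where the principal also chooses the dates. It again relies on weak dynamic programming and on smooth sub- and supersolutions, and it assumes that the risk aversion parameter satisfies $\gamma>2$. Bayraktar, Ding and Ekren \cite{BDE26}, extending \cite{BEI10}, convert general half-space constraints into Dirichlet conditions, taking weak dynamic programming and the viscosity inequalities as hypotheses. Bovo, De Angelis and Villeneuve \cite{BDV26} obtain a classical solution by direct probabilistic estimates in a different model, with exponential utility and a single payment.

Our proof rests on two observations about the value $v(t,y)$ of owing the utility $y$ at time $t$. Firstly, an agent who is owed little can be made to work only a little. It\^o's formula for $1-e^{-2y}$ gives
\[
v(t,\delta)\le C\sqrt\delta .
\]
Secondly, a contract that delivers $y+\delta$ is the sum of one that delivers $y$ and one that delivers $\delta$, the second asking for effort only once the first is exhausted. Since wages are convex in the utility they deliver,
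\[
v(t,y+\delta)\le v(t,y)+v(t,\delta).
\]
These inequalities lead to H\"older continuity in $y$, up to the boundary and in all periods at once, before any equation is written. Dynamic programming is then needed only at deterministic times, where it follows by rounding the state down to a grid. We use no auxiliary control problem, no measurable selection theorem, and no result of \cite{ABEH24} or \cite{BN12}.

We are not aware of an earlier use of the splitting argument in this problem. The other ingredients have known sources. The function $\Psi$ below is the last term of the supersolution of \cite{ABEH24}, with $e^{-y}$ changed to $e^{-2y}$; this change lets us discard the other terms. Pasting countably many almost optimal controls and deriving the viscosity inequalities are classical techniques \cite{Kry80,FS06}. The conditioning step is a simple case of the pseudo-Markov property \cite{CTT16}, and uniqueness is the usual doubling of variables \cite{CIL92}. All these steps are written out.

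Section \ref{setup} describes the control problem and Section \ref{benchmark} states the theorem. The proof is in the appendix.

\section{Set up}\label{setup}

Fix dates $0=T_0<T_1<\dots<T_N=T$ and constants $\gamma>1$, $k\ge0$, $K>0$. The agent has discount rate $k$, effort cost $a^2/2$, and utility $\xi^{1/\gamma}$ for a payment $\xi\ge0$. The principal is risk neutral. Let $B$ be a Brownian motion with augmented filtration $\FF=(\mathcal F_s)$. All controls are adapted to $\FF$, so we may take $B$ to be the canonical process on the Wiener space $(\Omega,\PP)$.

A \emph{control} is a pair $\nu=(Z,\eta)$, where $Z$ is predictable with $|Z|\le K$, and $\eta=(\eta_1,\dots,\eta_{N-1})$ with $\eta_j\ge0$ measurable with respect to $\mathcal F_{T_j}$. Here $Z$ is the pay sensitivity, which equals the induced effort, and $\eta_j$ is the utility delivered by the payment $\xi_j=\eta_j^\gamma$. Starting from $(t,x,y)\in[0,T]\times\RR\times[0,\infty)$, the output and the continuation utility are, for $s\in[t,T]$,
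\begin{align}
X_s&=x+\int_t^sZ_r\,dr+B_s-B_t-\sum_{t<T_j\le s}\eta_j^\gamma,\nonumber\\
Y_s&=y+\int_t^s\Big(\frac12Z_r^2+kY_r\Big)dr+\int_t^sZ_r\,dB_r-\sum_{t<T_j\le s}\eta_j.\label{state}
\end{align}
All such sums are restricted to $j\le N-1$; the last payment is $Y_T^\gamma$. We write $Y^{t,y,\nu}$ when the data matter. The set $\cU(t,y)$ of \emph{admissible} controls consists of those for which $Y\ge0$ on $[t,T]$ almost surely. It contains the zero control.

Let $\bar Y$ solve \eqref{state} with the same $Z$ and no payments. By linearity,
\begin{equation}\label{linear}
Y_s=\bar Y_s-\sum_{t<T_j\le s}e^{k(s-T_j)}\eta_j,\qquad
Y_s^{t,y+\delta,\nu}=Y_s^{t,y,\nu}+\delta e^{k(s-t)}.
\end{equation}
Thus an admissible control has $0\le Y\le\bar Y$, and $\eta_j\le\bar Y_{T_j}$ for $T_j>t$. Since $Z$ is bounded, the Burkholder--Davis--Gundy and Gronwall inequalities give, for each $p>0$,
\begin{equation}\label{moments}
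\EE\Big[\sup_{t\le r\le s}|\bar Y_r-y|^p\Big]\le C_p(1+y)^p(s-t)^{p/2}.
\end{equation}
Throughout, $C$ is a constant that depends only on $T,K,k,\gamma$ and may change from line to line; $C_p$ may also depend on $p$.

\section{The principal's problem}\label{benchmark}

The principal's value function in the benchmark model is
\begin{equation}\label{value}
V(t,x,y):=\sup\Big\{\EE\big[X_T-Y_T^\gamma\big]:\ \nu\in\cU(t,y),\ \EE\big[e^{p\xi_j}\big]<\infty\text{ for all }j\text{ and }p\ge0\Big\}.
\end{equation}

\begin{remark}
This is problem (12) of \cite{ABEH24}, with $k=k_a$. As in the proof given there, limited liability is imposed from the initial point $(t,y)$. The reservation utility $R_a$ enters only afterwards, when $V(0,x_0,y)$ is maximized over $y\ge R_a$. The theorem concerns the function $V$, so its derivation from the contracting game (Theorem 1 of \cite{ABEH24}) is neither used nor reproved here.
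\end{remark}

Set $\cR_i:=[T_{i-1},T_i)\times[0,\infty)$ and $\cO_i:=[T_{i-1},T_i)\times(0,\infty)$, and let $\bar\cR_i$ be their common closure. With
\[
G(y,b,q):=kyb+\max_{|z|\le K}\Big\{z+\frac12(b+q)z^2\Big\},
\]
the recursive system is, for $1\le i\le N$,
\begin{equation}\label{HJB}
v_t+G(y,v_y,v_{yy})=0\ \text{ on }\cO_i,\qquad v(T_i^-,y)=f_i(y),\qquad v(t,0)=0,
\end{equation}
where $v(T,y)=f_N(y):=-y^\gamma$ and
\begin{equation}\label{fi}
f_i(y):=\sup_{0\le\eta\le y}\big\{v(T_i,y-\eta)-\eta^\gamma\big\},\qquad 1\le i\le N-1.
\end{equation}
For $\varphi$ of class $C^2$ we write
\begin{align*}
\cL^z\varphi&:=\varphi_t+ky\varphi_y+\tfrac12z^2(\varphi_y+\varphi_{yy}),\\
F[\varphi]&:=\varphi_t+G(y,\varphi_y,\varphi_{yy})=\max_{|z|\le K}\{z+\cL^z\varphi\}.
\end{align*}
An upper semicontinuous function $w$ is a \emph{subsolution} at a point of $\cR_i$ if $F[\varphi]\ge0$ there whenever $w-\varphi$ has a local maximum there relative to $\cR_i$. \emph{Supersolutions} are lower semicontinuous, and are defined with local minima and $F[\varphi]\le0$.

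\begin{definition}\label{def}
Let $w:[0,T]\times[0,\infty)\to\RR$ have polynomial growth, with $w(T,y)=-y^\gamma$ and $w(t,0)=0$. For a given $i$, let $w^*$ and $w_*$ be the upper and lower semicontinuous envelopes on $\bar\cR_i$ of $w|_{\cO_i}$. We call $w$ a viscosity solution of \eqref{HJB} if, for every $i$, it satisfies (a), (b) and at least one of (c), (d):
\begin{itemize}
\item[(a)] $w^*$ is a subsolution and $w_*$ is a supersolution on $\cO_i$;
\item[(b)] $w^*(T_i,\cdot)=w_*(T_i,\cdot)=f_i$, with \eqref{fi} computed from $w$;
\item[(c)] $w^*=w_*=0$ on $[T_{i-1},T_i)\times\{0\}$;
\item[(d)] $w^*$ is a subsolution on $[T_{i-1},T_i)\times\{0\}$.
\end{itemize}
\end{definition}

\begin{remark}
The statement in \cite{ABEH24} displays the Dirichlet condition (c). Its proof works with functions of polynomial growth and with the state constraint formulation (d). Definition \ref{def} covers both readings, and it does not assume continuity.
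\end{remark}

\begin{theorem}[{\cite[Theorem 2]{ABEH24}}]\label{main}
Let $\gamma>1$, $k\ge0$ and $0<K<\infty$.
\begin{enumerate}
\item We have $V(t,x,y)=x+v(t,y)$, where $v$ is the unique viscosity solution of \eqref{HJB} with polynomial growth. It is continuous on each $\cR_i$ and satisfies both (c) and (d).
\item For $1\le i\le N-1$, the function $f_i$ is continuous with polynomial growth. The supremum in \eqref{fi} has a smallest maximizer $\eta_i^*(y)$, and $\eta_i^*$ is lower semicontinuous on $[0,\infty)$.
\item For $1\le i\le N-1$, $x\in\RR$ and $y\ge0$, we have $V(T_i^-,x,y)=x+f_i(y)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof also shows that $v(t,\cdot)$ is subadditive, and that on each $\cR_i$ the function $v$ is locally H\"older continuous, with exponent $1/2$ in $y$ and $1/4$ in $t$. The constants do not depend on the number or the position of the payment dates; see \eqref{holder} and \eqref{time}.
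\end{remark}

\appendix
\section{Appendix}

Define
\begin{gather*}
\Pi^\nu_{t,s}:=\int_t^sZ_r\,dr-\sum_{t<T_j\le s}\eta_j^\gamma,\qquad
J(t,y,\nu):=\EE\big[\Pi^\nu_{t,T}-Y_T^\gamma\big],\\
v(t,y):=\sup_{\nu\in\cU(t,y)}J(t,y,\nu).
\end{gather*}
If each $\eta_j$ in an admissible control is replaced by $\eta_j\wedge n$, then by \eqref{linear} the new state lies between $Y$ and $\bar Y$ and tends to $Y$ as $n\to\infty$. The payoffs converge by \eqref{moments} and dominated convergence. Hence the exponential moment condition in \eqref{value} does not change the supremum, and
\[
V(t,x,y)=x+v(t,y).
\]

\subsection{Auxiliary results}

Let $\Psi(t,y):=e^{(K^2+k)(T-t)}\psi(y)$, where $\psi(y):=1-e^{-2y}$. We have $\frac12(\psi'+\psi'')=\psi-1$, and $y\psi'\le\psi$ by concavity. Therefore, for $|z|\le K$ and $y\ge0$,
\begin{equation}\label{Psi}
\cL^z\Psi\le e^{(K^2+k)(T-t)}\big((z^2-K^2)\psi-z^2\big)\le-z^2.
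\end{equation}

\begin{lemma}\label{bounds}
For all $t\in[0,T]$ and $y\ge0$,
\[
-e^{\gamma k(T-t)}y^\gamma\le v(t,y)\le\sqrt{T\,\Psi(t,y)}\le C\sqrt y .
\]
\end{lemma}

\begin{proof}
The zero control gives the lower bound. For $\nu\in\cU(t,y)$, apply It\^o's formula to $\Psi(s,Y_s)\ge0$. The stochastic integral has a bounded integrand, and the jumps are non-positive because $\psi$ is increasing. So \eqref{Psi} yields $\EE\int_t^TZ_s^2\,ds\le\Psi(t,y)$. By the Cauchy--Schwarz inequality, $J(t,y,\nu)\le\EE\int_t^TZ_s\,ds\le\sqrt{T\Psi(t,y)}$. Finally, $\psi(y)\le2y$.
\end{proof}

\begin{lemma}\label{split}
For all $t\in[0,T]$ and $y,\delta\ge0$, we have $v(t,y+\delta)\le v(t,y)+v(t,\delta)$.
\end{lemma}

\begin{proof}
Since $v(t,0)=0$, we may assume $y>0$. Take $\nu=(Z,\eta)\in\cU(t,y+\delta)$ with state $Y$. Put $d_s:=\delta e^{k(s-t)}$ and $\tau:=\inf\{s\in[t,T]:Y_s\le d_s\}>t$, with $\inf\emptyset=\infty$. Define
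\begin{align*}
Y'_s&:=(Y_s-d_s)\one_{s<\tau},& Z'_s&:=Z_s\one_{s\le\tau},\\
Y''_s&:=d_s\one_{s<\tau}+Y_s\one_{s\ge\tau},& Z''_s&:=Z_s\one_{s>\tau}.
\end{align*}
The processes $Y'$ and $Y''$ are non-negative, start from $y$ and $\delta$, and add up to $Y$.

On $\{\tau\le T\}$ we have $Y_\tau\le d_\tau\le Y_{\tau^-}$, so neither process jumps upward at $\tau$. At any other time, one of them is continuous and the other has the jump of $Y$. Their jumps are therefore non-positive and add up to those of $Y$. In particular they occur only at payment dates, with sizes $\eta_j',\eta_j''\ge0$ such that $\eta_j'+\eta_j''=\eta_j$.

The process $Y'$ solves \eqref{state} with the control $\nu':=(Z',\eta')$: before $\tau$ this is \eqref{linear}, at $\tau$ it is the definition of $\eta'$, and afterwards all increments vanish. Since $Z^2=(Z')^2+(Z'')^2$, subtraction shows that $Y''$ solves \eqref{state} with $\nu'':=(Z'',\eta'')$. Hence $\nu'\in\cU(t,y)$ and $\nu''\in\cU(t,\delta)$. Applying $(a+b)^\gamma\ge a^\gamma+b^\gamma$ to every payment, including the last, gives
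\[
J(t,y+\delta,\nu)\le J(t,y,\nu')+J(t,\delta,\nu'')\le v(t,y)+v(t,\delta).\qedhere
\]
\end{proof}

In the opposite direction, \eqref{linear} shows that every $\nu\in\cU(t,y)$ belongs to $\cU(t,y+\delta)$, and that only the last payment changes. By the mean value theorem and \eqref{moments},
\begin{equation}\label{shift}
J(t,y+\delta,\nu)\ge J(t,y,\nu)-C(1+y+\delta)^{\gamma-1}\delta .
\end{equation}
Lemmas \ref{bounds} and \ref{split} bound $v(t,y+\delta)-v(t,y)$ from above, and \eqref{shift} bounds it from below. Thus
\begin{equation}\label{holder}
|v(t,y)-v(t,y')|\le C(1+y+y')^\gamma|y-y'|^{1/2},\qquad t\in[0,T],\quad y,y'\ge0.
\end{equation}

\begin{lemma}\label{dpp}
For $0\le t\le s\le T$ and $y\ge0$,
\[
v(t,y)=\sup_{\nu\in\cU(t,y)}\EE\big[\Pi^\nu_{t,s}+v(s,Y_s)\big].
\]
\end{lemma}

\begin{proof}
We use versions of the controls and of $Y_s$ that are predictable, respectively measurable, for the raw filtration of $B$. Let $\omega\otimes\omega'$ be the path that follows $\omega$ up to time $s$ and the increments of $\omega'$ afterwards. If $\omega$ and $\omega'$ are independent with law $\PP$, it has law $\PP$. For fixed $\omega$, the control $\nu^\omega:=\nu(\omega\otimes\cdot)$ depends only on the increments of $B$ after $s$. For almost every $\omega$,
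\[
Y^{t,y,\nu}(\omega\otimes\cdot)=Y^{s,Y_s(\omega),\nu^\omega}\quad\text{on }[s,T],\quad\text{a.s.}
\]
Indeed, in the explicit solution of the linear equation \eqref{state}, only $\int_s^\cdot e^{-kr}Z_r\,dB_r$ is not defined path by path. A stochastic integral commutes with the substitution when the integrand is simple, and hence in general, by It\^o's isometry, Fubini's theorem and passage to a subsequence. Consequently, if $\nu\in\cU(t,y)$, then $\nu^\omega\in\cU(s,Y_s(\omega))$ for almost every $\omega$, and
\begin{equation}\label{freeze}
J(t,y,\nu)=\int_\Omega\Big(\Pi^\nu_{t,s}(\omega)+J\big(s,Y_s(\omega),\nu^\omega\big)\Big)\PP(d\omega).
\end{equation}
This proves the inequality ``$\le$''.

For the converse, fix $\delta\in(0,1]$. For each integer $m\ge0$, choose $\nu_m\in\cU(s,m\delta)$ with $J(s,m\delta,\nu_m)\ge v(s,m\delta)-\delta$. By \eqref{freeze} with $t=s$, some admissible $\nu_m^\omega$ does at least as well, so we may assume that $\nu_m$ depends only on the increments after $s$. By \eqref{shift} and \eqref{holder},
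\[
J(s,y',\nu_m)\ge v(s,y')-C(1+y')^\gamma\sqrt\delta,\qquad m\delta\le y'<(m+1)\delta.
\]
Given $\nu\in\cU(t,y)$, follow $\nu$ up to and including time $s$, and then follow $\nu_m$ on the event $\{m\delta\le Y_s<(m+1)\delta\}$. On this event the new state dominates $Y^{s,m\delta,\nu_m}\ge0$ after $s$, so the new control is admissible. Applying \eqref{freeze} to it gives
\[
v(t,y)\ge\EE\big[\Pi^\nu_{t,s}+v(s,Y_s)\big]-C\sqrt\delta\;\EE\big[(1+Y_s)^\gamma\big].
\]
Now let $\delta\to0$.
\end{proof}

For uniqueness we quote the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL92}, in the following special case.

\begin{quote}
Let $O\subset\RR^2$ be locally compact, let $u_1$ and $-u_2$ be upper semicontinuous on $O$, and let $n>0$. If $u_1(p)-u_2(q)-\frac n2|p-q|^2$ has a local maximum over $O\times O$ at $(\hat p,\hat q)$, then there are symmetric matrices $A\le A'$ with $(n(\hat p-\hat q),A)\in\bar J^{2,+}_Ou_1(\hat p)$ and $(n(\hat p-\hat q),A')\in\bar J^{2,-}_Ou_2(\hat q)$.
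\end{quote}

The elements of the closed semijets $\bar J^{2,\pm}_O$ are limits of gradients and Hessians of test functions at nearby points. Since $G$ is continuous, they inherit the viscosity inequalities. To deal with large $y$ we use, for $m\ge1$,
\[
\chi(t,y):=e^{\lambda(T-t)}(1+y)^m,\qquad \lambda:=1+km+\tfrac12K^2m^2 .
\]
From $y\chi_y\le m\chi$ and $\chi_y+\chi_{yy}\le m^2\chi$ we get
\begin{equation}\label{chi}
\cL^z\chi\le-\chi\le-1,\qquad |z|\le K,\quad y\ge0.
\end{equation}

\begin{lemma}\label{comparison}
Let $w_1$ and $-w_2$ be upper semicontinuous on $\bar\cR_i$ with polynomial growth. Suppose that $w_1$ is a subsolution and $w_2$ is a supersolution on $\cO_i$, and that $w_1\le w_2$ on $\bar\cR_i\setminus\cO_i$. Then $w_1\le w_2$ on $\bar\cR_i$.
\end{lemma}

\begin{proof}
Take $m$ larger than the growth exponents. For $\varepsilon>0$ put $u_1:=w_1-\varepsilon\chi$ and $u_2:=w_2+\varepsilon\chi$. By \eqref{chi}, $F[u_1]\ge\varepsilon$ and $F[u_2]\le-\varepsilon$ on $\cO_i$ in the viscosity sense. Moreover $u_1$ and $-u_2$ tend to $-\infty$ as $y\to\infty$. If the claim fails, then $M:=\max(u_1-u_2)>0$ for some $\varepsilon$.

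Let $(p_n,q_n)$ maximize $u_1(p)-u_2(q)-\frac n2|p-q|^2$ over $\bar\cR_i\times\bar\cR_i$. The maximum is at least $M$, so these points stay in a compact set and $p_n-q_n\to0$. Along a subsequence both tend to a point $\bar p$. Semicontinuity gives $(u_1-u_2)(\bar p)=M$ and $n|p_n-q_n|^2\to0$. Since $M>0$, the point $\bar p$ lies in $\cO_i$, and so do $p_n$ and $q_n$ for large $n$.

Write $(a,b):=n(p_n-q_n)$, and let $y_n,y_n'$ be the second coordinates of $p_n,q_n$. The Crandall--Ishii lemma with $O=\cO_i$ provides $A\le A'$ such that
\[
a+G(y_n,b,A_{22})\ge\varepsilon,\qquad a+G(y_n',b,A'_{22})\le-\varepsilon.
\]
As $G$ is non-decreasing in its last argument, subtraction gives $2\varepsilon\le kn(y_n-y_n')^2\to0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We prove parts 2 and 3 first, and then part 1.

\begin{proof}[Proof of Theorem \ref{main}.2]
Write
\[
f_i(y)=\max_{0\le\theta\le1}\big\{v(T_i,(1-\theta)y)-\theta^\gamma y^\gamma\big\}.
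\]
The functions of $y$ in braces satisfy \eqref{holder} with a common constant, so $f_i$ satisfies it too. Hence $f_i$ is continuous with polynomial growth.

The maximizers in \eqref{fi} form a non-empty compact set, which has a smallest element $\eta_i^*(y)\le y$. If $y_n\to y$ and $\eta_i^*(y_n)\to\eta$, then by continuity $\eta$ is a maximizer at $y$, so $\eta\ge\eta_i^*(y)$. Thus $\eta_i^*$ is lower semicontinuous, and in particular Borel measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.3]
For $1\le i\le N$, define $v_i$ on $\bar\cR_i$ by $v_i:=v$ on $\cR_i$ and $v_i(T_i,\cdot):=f_i$. We claim that
\begin{equation}\label{dppi}
v_i(t,y)=\sup_{\nu\in\cU(t,y)}\EE\Big[\int_t^sZ_r\,dr+v_i(s,\bar Y_s)\Big],\qquad T_{i-1}\le t<s\le T_i.
\end{equation}
If $s<T_i$ or $i=N$, this is Lemma \ref{dpp}. If $s=T_i$ and $i<N$, the expression in Lemma \ref{dpp} is $\int_t^sZ_r\,dr$ plus
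\[
v(T_i,\bar Y_{T_i}-\eta_i)-\eta_i^\gamma\le f_i(\bar Y_{T_i}).
\]
Equality holds once $\nu$ is modified to deliver $\eta_i^*(\bar Y_{T_i})$ at $T_i$ and to vanish afterwards. The modified control is admissible, which proves \eqref{dppi}.

Every $v_i(s,\cdot)$ satisfies \eqref{holder}. So \eqref{dppi}, \eqref{moments} and the Cauchy--Schwarz inequality give
\begin{align}
|v_i(t,y)-v_i(s,y)|&\le K(s-t)+C\sup_{\nu}\EE\big[(1+y+\bar Y_s)^\gamma|\bar Y_s-y|^{1/2}\big]\nonumber\\
&\le C(1+y)^{\gamma+1/2}(s-t)^{1/4}.\label{time}
\end{align}
Hence $v_i$ is continuous on the closed region $\bar\cR_i$. Part 3 follows from its continuity at $t=T_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.1]
We already know that $V=x+v$ and that each $v_i$ is continuous on $\bar\cR_i$. Together with Lemma \ref{bounds}, this gives polynomial growth, (b) and (c).

\medskip\noindent\emph{Properties (a) and (d).}
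Fix $(t,y)\in\cR_i$ and a test function $\varphi$. We may assume that $\varphi(t,y)=v_i(t,y)$ and that $\varphi$ has compact support. For fixed $\rho>0$ and small $h>0$, let
\[
E_h:=\Big\{\sup_{t\le r\le t+h}|\bar Y_r-y|\ge\rho\Big\}.
\]
The following estimates are uniform in $\nu\in\cU(t,y)$. By \eqref{moments} with $p=8$, we have $\PP(E_h)=O(h^4)$. By the Cauchy--Schwarz inequality,
\[
\EE\big[|v_i-\varphi|(t+h,\bar Y_{t+h})\one_{E_h}\big]=O(h^2).
\]
The functions $\cL^z\varphi$ are bounded and uniformly continuous, uniformly in $|z|\le K$. So It\^o's formula and \eqref{moments} give
\[
\EE\big[\varphi(t+h,\bar Y_{t+h})\big]-\varphi(t,y)=\EE\int_t^{t+h}\cL^{Z_r}\varphi(t,y)\,dr+o(h).
\]

Suppose that $v_i-\varphi$ has a local maximum at $(t,y)$, where $y=0$ is allowed. For small $\rho$ and $h$, we have $v_i\le\varphi$ at $(t+h,\bar Y_{t+h})$ outside $E_h$. Then \eqref{dppi} yields
\[
0\le\sup_\nu\EE\int_t^{t+h}\big(Z_r+\cL^{Z_r}\varphi(t,y)\big)dr+o(h)\le hF[\varphi](t,y)+o(h),
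\]
so $F[\varphi](t,y)\ge0$.

Suppose instead that $v_i-\varphi$ has a local minimum at $(t,y)$ with $y>0$, and take a small $\rho<y$. Given $|z|\le K$, make no intermediate payments, and use $Z=z$ until the state hits zero and $Z=0$ afterwards. This control is admissible, and outside $E_h$ it equals $z$ on $[t,t+h]$. Now \eqref{dppi} yields $0\ge h\,(z+\cL^z\varphi(t,y))+o(h)$. Since $z$ is arbitrary, $F[\varphi](t,y)\le0$.

\medskip\noindent\emph{Uniqueness.}
Let $w$ be a viscosity solution, and suppose that $w(T_i,\cdot)=v(T_i,\cdot)$, as is the case for $i=N$. Then $w$ and $v$ have the same terminal datum $f_i$. If $w$ satisfies (c), two applications of Lemma \ref{comparison} give $w^*\le v_i\le w_*$. Hence $w=v$ on $\cR_i$, including the time $T_{i-1}$, and we pass to the preceding period.

It remains to check that in this situation (d) implies (c). Take $m$ in $\chi$ larger than the growth exponent of $w$, and for $\varepsilon>0$ put
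\[
\varphi^+:=\varepsilon(2T-t+\chi)+\frac{\Psi}{4\varepsilon},\qquad
\varphi^-:=-e^{\gamma k(T-t)}y^\gamma-\varepsilon\Big(\chi+\frac1y\Big).
\]
By Lemma \ref{bounds} and the monotonicity of $\psi$, we have $\varphi^-\le f_i\le\sqrt{T\Psi}\le\varphi^+$ at $t=T_i$. By \eqref{Psi} and \eqref{chi},
\[
F[\varphi^+]\le\max_{z}\Big\{z-2\varepsilon-\frac{z^2}{4\varepsilon}\Big\}<0\ \text{ on }\cR_i,\qquad
F[\varphi^-]\ge\cL^0\varphi^->0\ \text{ on }\cO_i.
\]
The function $w^*-\varphi^+$ attains its maximum on $\bar\cR_i$, and $w_*-\varphi^-$ attains its minimum on $\bar\cR_i\cap\{y>0\}$. By (a), (d) and these strict inequalities, both extrema occur at $t=T_i$. Hence $w^*\le\varphi^+$ and $w_*\ge\varphi^-$. Letting $\varepsilon\to0$ gives $w^*(t,0)\le0$, and $w\ge-e^{\gamma kT}y^\gamma$ on $\cO_i$. This proves (c).
\end{proof}

\end{document}
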